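# How Far Can Coordinatewise Weights Help Nonparametric Regressors?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient weighting builds a diagonal metric for kernel or $k$-NN regression by probing the regression function $f$ one coordinate at a time, and so avoids a search over metrics. We determine what this shortcut costs. Our measure is the competitive ratio: the worst case over $f$ of the risk under the chosen metric, divided by the risk under the best diagonal metric for the same $f$. We consider $n$ uniform samples on the $d$-dimensional torus, unit noise variance, $\|f\|_2\le1$, and box-kernel or $k$-NN regression. The weighting rule receives the population values of its statistics. Up to universal constants, the best rule based on the law of $\nabla f(X)$ has ratio $n^{4(d-1)/(5d)}$, the same as no weighting. The best coordinatewise rule has ratio $\min\{d,\log n/\log\log n\}$, and an explicit finite-difference rule attains it. Mean squared increments along $r$ coordinates at a time permit a bounded ratio exactly when $r\gtrsim\sqrt{\min\{d,\log n\}}$.

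## 1 Introduction

A distance-based regressor can benefit greatly from a metric $\rho(x,x')^2=\sum_iW_i(x_i-x_i')^2$ suited to the regression function $f$. Finding the best weights is a $d$-dimensional search. Kpotufe and Boularias [1] avoid it by setting $W_i$ to an estimate of $\mathbb E|f_i'(X)|$, computed from differences of a pilot regressor along coordinate $i$. They accept some loss against metric learning in exchange for speed, and leave that loss unquantified.

We ask how small the loss can be made. A rule is $\kappa$-competitive if, for every $f$, its metric has at most $\kappa$ times the risk of the best diagonal metric for that $f$. For box-kernel and $k$-NN regression under the uniform design on the torus, with unit noise variance and $\|f\|_2\le1$, we obtain the following. All constants are independent of $n$, $d$ and $r$.

| Population information given to the rule | Best possible ratio |
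|---|---|
| None, or the law of $\nabla f(X)$ | $\Theta(n^{4(d-1)/(5d)})$ |
| Mean absolute differences along each coordinate, at all steps | $\Omega(n^{1/5})$ for $d\ge3$ |
| The law of $f$ on a random line in each coordinate direction | $\Theta(\min\{d,\log n/\log\log n\})$ |
| Mean squared increments along at most $r$ coordinates | $\Theta(\kappa_r)$ |

Here

$$\kappa_r\triangleq1+\min\Big\{\frac d{r^2},\ \frac{L}{\log(2+L)}\Big\},\qquad L\triangleq\frac{\log n}{r^2}.\tag{1}$$

The third row is the main result. Replacing gradients by mean squared differences at several step sizes reduces the loss from a power of $n$ to less than $\log n$. This holds in every dimension, with no sparsity assumption and no bound on the derivatives. No other coordinatewise statistic improves the ratio by more than a constant, even if it is computed after isotropic smoothing, as in the population version of the estimator of [1].

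### Most related work

The journal version [2] of [1] extends the bias–variance analysis of gradient weights. Gradient outer products give full or local metrics [3, 4, 5], and Rodeo [6] selects bandwidths greedily for sparse functions. To our knowledge, none of these works determines a competitive ratio against the best metric for each $f$. Validation over a grid of metrics does compete with the best grid point [7], but it performs the search that [1] seeks to avoid.

Smoothing error is classically controlled by directional moduli of smoothness, with constants depending on $d$ [8]. Sensitivity analysis uses one-at-a-time differences [9] and directional variograms at many scales [10]. Our contribution is the sharp dependence on $d$ and $n$, and its optimality over all rules using such information.

Several ideas come from Boolean function analysis. Subadditivity of influences underlies junta testing [11], and [12] trades queries against the factor by which distance to a junta is approximated. The law $1/r^2$ in (1) comes from approximate inclusion–exclusion, due to Linial and Nisan [13]. Nadimpalli and Patel [14] apply that method to estimate distance to juntas from small Hamming balls, with additive error. Section 5.3 adapts Špalek's dual polynomial [15]. In junta problems a coordinate is kept or discarded, and the number kept is given. Here bandwidths vary continuously, the squared bias is quartic in them, and the sample size determines how many coordinates matter.

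## 2 Technical motivation

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$, represented by $Q=[-\frac12,\frac12]^d$, with uniform marginal $\mu$. We observe $n\ge16$ i.i.d. pairs with $Y=f(X)+\eta$, where $\eta$ is independent of $X$, with mean $0$ and variance $1$. The function $f$ belongs to
$$\mathcal F\triangleq\{f\in C^1(\mathcal X):\|f\|_2\le1\}.$$
The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and logarithms are natural.

For nonzero $W\in[0,\infty)^d$, let $\rho(x,x')^2=\sum_iW_iz_i^2$, where $z\in Q$ represents $x-x'$. Fix one of two regressors: $k$-NN, or the box-kernel regressor, which averages the labels in a $\rho$-ball. As in [1], the latter returns the mean of all labels when the ball is empty. Define
$$R(f,W)\triangleq\inf\ \mathbb E\|f_n-f\|_2^2,\qquad R^*(f)\triangleq\inf_WR(f,W),$$
where the first infimum is over $k$ or over the radius.

**A metric acts as a vector of bandwidths.** Let $\phi(s)=\min\{1,s\}^2$, and let $\hat f(\omega)$, $\omega\in\mathbb Z^d$, be the Fourier coefficients of $f$. Put
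$$\beta(h)\triangleq\sum_\omega|\hat f(\omega)|^2\,\phi\Big(\sum_ih_i^2\omega_i^2\Big),\qquad V(h)\triangleq\frac1{n\prod_ih_i},\qquad G\triangleq\beta+V.$$
We use $\beta$ on $[0,\infty)^d$, and $V$ and $G$ on $(0,1]^d$. Write $h_J$ for $h$ with its entries outside $J\subset[d]$ set to zero. The function $\beta$ is nondecreasing in each entry and satisfies

$$\beta\le1,\qquad\beta(ch)\le c^4\beta(h)\ \ (c\ge1),\qquad\beta(h)\le2\beta(h_J)+2\beta(h_{J^c}).\tag{2}$$

To $h\in(0,1]^d$ associate the weights $W_i(h)=h_i^{-2}\mathbf 1\{h_i\le1/4\}$. If these all vanish, take $W(h)=(1,\dots,1)$ instead. The next lemma is proved in the appendix.

**Lemma 1** (Risk of a weighted metric). *Let $f\in\mathcal F$.*

*(a) For every $W$ there is $h\in(0,1]^d$ with $G(h)\lesssim R(f,W)$, such that $W_l\ge W_i$ implies $h_l\le h_i$.*

*(b) For every $h\in(0,1]^d$, $R(f,W(h))\lesssim G(h)$.*

*In particular, $R^*(f)\asymp\inf_hG(h)$.*

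**Only the heaviest coordinates can be resolved.** Resolving $s$ coordinates at scale $1/N$ takes about $N^s$ samples. The order of the weights therefore determines which oscillations are lost, however the regressor is tuned.

**Lemma 2** (Light coordinates). *Let $N\ge1$ and $N^s\ge n$. Let $D\subset[d]$ satisfy $|\{l:W_l\ge W_i\}|\ge s$ for every $i\in D$. Then for $f\in\mathcal F$,*
$$R(f,W)\gtrsim\sum_{\omega:\ \max_{i\in D}|\omega_i|\ge N}|\hat f(\omega)|^2.$$

*Proof.* Take $h$ from Lemma 1(a). If $h_i\le1/N$ for some $i\in D$, then at least $s$ entries of $h$ are at most $1/N$, so $V(h)\ge1\ge\|f\|_2^2$. Otherwise $\phi(\sum_ih_i^2\omega_i^2)=1$ at every frequency in the sum. $\square$

This scarcity has two consequences. Misranking a few coordinates can be expensive, which gives our lower bounds. But the best metric also resolves few coordinates, so a competitive rule only needs to control the bias on small sets of them.

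## 3 Choosing the weights from finite differences

With $\Theta$ uniform on $[0,1]$ and independent of $X$, define
$$S_i(t)\triangleq\mathbb E\big[f(X+\Theta te_i)-2f(X)+f(X-\Theta te_i)\big]^2.$$
With $L$ as in (1), define the effective number of coordinates

$$q_r\triangleq\min\Big\{d,\Big\lceil\frac{8\log(2n)}{\log(2+L)}\Big\rceil\Big\},\qquad\text{so that}\quad1+\frac{q_r}{r^2}\lesssim\kappa_r.\tag{3}$$

Let $\mathcal H$ be the set of $h\in\{1,\frac12,\frac14,\dots\}^d$ with $\prod_ih_i\ge1/(2n)$. Taking $q=q_1$, the rule returns $W(\hat h)$, where

$$\hat h\in\arg\min_{h\in\mathcal H}\Big\{\max_{|J|=q}\sum_{i\in J}S_i(q^{1/4}h_i)+V(h)\Big\}.\tag{4}$$

It needs $O(\log n)$ values of each $S_i$, and it never fits a regressor under a candidate metric.

The minimization does not require enumerating $\mathcal H$. The sum of the $q$ largest of $s_1,\dots,s_d$ is $\min_\theta\{q\theta+\sum_i(s_i-\theta)_+\}$, attained at one of the $s_i$. There are thus $O(d\log n)$ candidates for $\theta$. For each, (4) is a dynamic program over $i$ whose state is the running sum of $\log_2(1/h_i)$. The total cost is $O(d^2\log^3n)$ arithmetic operations.

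## 4 Competitive ratios of weighting rules

### 4.1 Theoretical setup

#### 4.1.1 Rules

For given $n$ and $d$, a *rule* is a deterministic map $f\mapsto W_f$. Its *ratio* is
$$\sup_{f\in\mathcal F}\frac{R(f,W_f)}{R^*(f)}\ \ge1.$$
We restrict the information a rule uses, but not its computation. By the definition of $R$, the lower bounds hold even when $k$ or the radius is tuned with full knowledge of $f$.

#### 4.1.2 Coordinatewise rules

The $i$th *profile* of a function $g$ is the law of the random curve
$$u\mapsto g(X_1,\dots,X_{i-1},u,X_{i+1},\dots,X_d),$$
where $X_1,\dots,X_d$ are the coordinates of a uniform point. A *symmetric smoothing* of $f$ is a function $x\mapsto\mathbb Ef(x+Z)$, where the law of $Z$ is invariant under negation and under permutations of coordinates. We allow $Z=0$.

A rule is *coordinatewise* if it depends on $f$ only through the profiles of its symmetric smoothings, indexed by $i$ and by the law of $Z$. Such a rule can use every moment of every finite difference along a coordinate. It can therefore compute (4). It can also compute the estimator of [1] for every kernel, bandwidth and step, with the pilot and the empirical mean replaced by their population versions.

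#### 4.1.3 Rules of order $r$

The variogram of $f$ is $\gamma_f(z)=\mathbb E[f(X+z)-f(X)]^2$. A rule has *order $r$* if it depends only on the values $\gamma_f(z)$ at vectors with at most $r$ nonzero entries. Rule (4) has order 1, since
$$S_i(t)=\mathbb E\big[4\gamma_f(\Theta te_i)-\gamma_f(2\Theta te_i)\big].$$
Rules based on $\mathbb E\,\nabla f\nabla f^\top$ have order 2.

### 4.2 Main theorems

All statements concern the model of Section 2, with either regressor.

**Theorem 1** (Coordinatewise rules). *The smallest ratio of a coordinatewise rule is*
$$\asymp\kappa_1\asymp\min\{d,\log n/\log\log n\},$$
*and rule (4) attains this order. If (4) is run with nonnegative estimates of the $S_i$, each accurate to within $\epsilon$, then*
$$R(f,W(\hat h))\lesssim\kappa_1\,(R^*(f)+\epsilon).$$

The next theorem shows that neither derivatives nor mean absolute differences can replace the $S_i$.

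**Theorem 2** (Gradient rules).

*(a) The smallest ratio of a rule depending only on the law of $\nabla f(X)$ is $\asymp n^{4(d-1)/(5d)}$. The Euclidean metric attains this order.*

*(b) For $d\ge3$, every rule depending only on the numbers $\mathbb E|f(X+te_i)-f(X-te_i)|$, for $i\in[d]$ and $t>0$, has ratio $\gtrsim n^{1/5}$.*

**Theorem 3** (Rules of order $r$). *For $1\le r\le d$, the smallest ratio of a rule of order $r$ is $\asymp\kappa_r$.*

Thus increments along pairs, or along any fixed number of coordinates, gain only a constant factor over (4). The ratio is bounded exactly when $r\gtrsim\sqrt{\min\{d,\log n\}}$.

### 4.3 Proofs of the upper bounds

Let $h^*$ minimize $G$ over $\mathcal H$. We have $G(1,\dots,1)\le2$, and any $h$ with $G(h)\le2$ satisfies $\prod_ih_i\ge1/(2n)$. Rounding its entries up to powers of two does not increase $V$, and multiplies $\beta$ by at most 16. Hence $G(h^*)\asymp R^*(f)$.

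The first step removes the dependence on $d$. A surrogate for the bias need only dominate it on sets of $q_r$ coordinates.

**Lemma 3** (Selection). *Let $q=q_r$ and $\delta\ge0$. Suppose $U:\mathcal H\to[0,\infty)$ satisfies, for all $h\in\mathcal H$,*
$$\max_{|J|=q}\beta(h_J)\lesssim U(h)+\delta,\qquad U(h)\lesssim\kappa_r\beta(h)+\delta.$$
*Then any minimizer $\hat h$ of $U+V$ satisfies $R(f,W(\hat h))\lesssim\kappa_rR^*(f)+\delta$.*

*Proof.* For every $J$ of size $q$,

$$\beta(\hat h_J)+V(\hat h)\lesssim U(h^*)+V(h^*)+\delta\lesssim\kappa_rG(h^*)+\delta.\tag{5}$$

If $q=d$, conclude by Lemma 1(b).

If $q<d$, then (3) implies $\kappa_r=1+L/\log(2+L)\gtrsim\sqrt{2+L}$. Let $J$ index the $q$ smallest entries of $h^*$. For $i\notin J$,
$$(h_i^*)^q\ge\prod_{l\in J}h_l^*\ge\frac1{2n},$$
so $h_i^*\ge(2+L)^{-1/8}$. Therefore $\hat h_i\le1\le(2+L)^{1/8}h_i^*$ outside $J$, and (2) gives
$$\beta(\hat h_{J^c})\le\sqrt{2+L}\,\beta(h^*)\lesssim\kappa_rG(h^*).$$
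Combine this with (5), (2) and Lemma 1(b). $\square$

*Upper bound in Theorem 1.* By Parseval's identity,
$$S_i(t)=16\sum_\omega|\hat f(\omega)|^2\,\mathbb E\sin^4(\pi\Theta t\omega_i)\asymp\sum_\omega|\hat f(\omega)|^2\min\{1,t^4\omega_i^4\}.$$
For $x_1,\dots,x_q\ge0$ we have

$$\phi\Big(\sum_ix_i\Big)\le\sum_i\min\{1,qx_i^2\}\le q\,\phi\Big(\sum_ix_i\Big).\tag{6}$$

The first inequality is immediate if some $qx_i^2\ge1$, and follows from Cauchy–Schwarz otherwise. For the second, the middle sum is at most both $q$ and $q(\sum_ix_i)^2$.

Take $x_i=h_i^2\omega_i^2$ and sum against $|\hat f(\omega)|^2$. For $|J|=q=q_1$ this gives
$$\beta(h_J)\lesssim\sum_{i\in J}S_i(q^{1/4}h_i)\lesssim q\,\beta(h).$$
Lemma 3 now applies with $\delta=q\epsilon\lesssim\kappa_1\epsilon$. $\square$

For higher orders we need a version of (6) that loses only $1+q/r^2$. Squaring the usual inclusion–exclusion polynomial would lose the square of this factor. We avoid that by treating large and small $x_i$ separately.

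**Lemma 4** (Two-scale approximation). *Let $r\ge2$ and $\lambda=1+q/r^2$. There is a function $P$ on $[0,\infty)^q$ with*
$$\phi\Big(\sum_ix_i\Big)\lesssim P(x)\lesssim\lambda\,\phi\Big(\sum_ix_i\Big),$$
*which is a finite sum of bounded functions, each depending on at most $r$ variables and vanishing at $0$.*

*Proof.* Let $\ell=\lfloor r/2\rfloor+1$, and define $p$ through the Fejér kernel:
$$p(\sin^2\theta)=1-\Big(\frac{\sin\ell\theta}{\ell\sin\theta}\Big)^2=\frac2{\ell^2}\sum_{a,b=1}^\ell\sin^2((a-b)\theta),\qquad0\le\theta\le\frac\pi2.$$
The last expression shows that $p$ is a polynomial of degree at most $r/2$ with $p(0)=0$. If $\ell\sin\theta\ge\sqrt2$, its value lies in $[\frac12,1]$. Otherwise $\ell\theta\le\pi/\sqrt2$, so $\sin^2((a-b)\theta)\asymp(a-b)^2\theta^2$ in every term. It follows that $p(s)\asymp\min\{1,r^2s\}$ on $[0,1]$.

Let $y_i=\min\{1,x_i\}$ and
$$u=\sum_iy_i\mathbf 1\{y_i>1/\lambda\},\qquad v=\sum_iy_i\mathbf 1\{y_i\le1/\lambda\}.$$
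Then $u\le q\le\lambda r^2$ and $v\le q/\lambda\le r^2$, so
$$P(x)\triangleq\lambda\,p\Big(\frac u{\lambda r^2}\Big)+p\Big(\frac v{r^2}\Big)^2\asymp\min\{\lambda,u\}+\phi(v).$$
Since $u=0$ or $u>1/\lambda$, we have $\phi(u)\le\min\{\lambda,u\}\le\lambda\phi(u)$. Also $\phi(\sum_ix_i)=\phi(u+v)\asymp\phi(u)+\phi(v)$. This proves both bounds. Finally, $P$ has degree at most $r$ in $(u,v)$ and no constant term, so expanding it gives the required form. $\square$

*Upper bound in Theorem 3.* Rule (4) covers $r=1$, so let $r\ge2$. For $|T|\le r$, restrict
$$\gamma_f(z)=2\sum_\omega|\hat f(\omega)|^2\big(1-\cos(2\pi\omega\cdot z)\big)$$
to vectors supported on $T$. Its Fourier coefficient at $\xi\in\mathbb Z^T\setminus\{0\}$ is $-2\sum_{\omega:\,\omega|_T=\xi}|\hat f(\omega)|^2$. A rule of order $r$ therefore knows $\sum_\omega|\hat f(\omega)|^2\Psi(\omega|_T)$ for every bounded $\Psi$ with $\Psi(0)=0$. By Lemma 4 with $q=q_r$, it knows
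$$U(h)=\max_{|J|=q}\sum_\omega|\hat f(\omega)|^2P\big((h_i^2\omega_i^2)_{i\in J}\big).$$
By Lemma 4 and (3), this $U$ satisfies the hypotheses of Lemma 3 with $\delta=0$. $\square$

*Upper bound in Theorem 2(a).* Put $\lambda=n^{4(d-1)/(5d)}$ and $g=G(h^*)\ge1/n$. Since $W(t,\dots,t)$ is Euclidean up to scale, it suffices to find $t\le1$ with $G(t,\dots,t)\le2\lambda g$.

If $\lambda g\ge1$, take $t=1$. Otherwise take $t=(n\lambda g)^{-1/d}$, for which $V(t,\dots,t)=\lambda g$. Every $h_i^*$ is at least $\prod_lh_l^*\ge1/(ng)$, and $ng\le n/\lambda$. Hence
$$(t/h_i^*)^4\le(ng)^{4(d-1)/d}\lambda^{-4/d}\le n^{4(d-1)/d}\lambda^{-4}=\lambda.$$
By (2), $\beta(t,\dots,t)\le\lambda g$. $\square$

## 5 Hard examples

Each lower bound uses a few smooth functions on which a rule receives identical information, and so returns the same $W$. We show that $R^*$ is small for all of them, while Lemma 2 makes $R(f,W)$ of constant order for one.

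For an integer $N\ge1$ and $T\subset[d]$, write
$$\chi_T(x)=\cos\Big(2\pi N\sum_{i\in T}x_i\Big).$$
For nonempty $T$ these functions are orthogonal, with squared norm $1/2$.

### 5.1 Lower bound in Theorem 1

We may assume $\kappa_1\ge21$, since every ratio is at least 1. Let $m$ be the largest even integer not exceeding $(\kappa_1-1)/10$. Then $m\asymp\kappa_1$, $3m\le d$ and $(2m)^{10m}\le n$.

Take disjoint sets $A,A',H\subset[d]$ of sizes $m,m,m-1$, and let $N=\lceil n^{2/(5m)}\rceil$. Define
$$f=\frac1{\sqrt m}\Big(\sum_{i\in A}\chi_{H\cup\{i\}}+\chi_{A'}\Big),$$
and let $\tilde f$ be the same function with $A$ and $A'$ exchanged. Both lie in $\mathcal F$. In $f$, the coordinates of $A$ carry $m$ different waves, whereas those of $A'$ share one. The set $H$ makes every wave involve exactly $m$ coordinates.

**The profiles agree.** For $i\notin A\cup A'$, this follows by exchanging the two blocks of variables. For $i\in A\cup A'$, exactly one wave involves $x_i$. The $m+1$ integer frequency vectors remain linearly independent after coordinate $i$ is deleted, so the other coordinates contribute independent uniform phases. The $i$th profile of either function is thus the law of
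$$u\mapsto\frac1{\sqrt m}\Big(\cos2\pi(Nu+\Theta_0)+\sum_{l=1}^m\cos2\pi\Theta_l\Big),$$
with $\Theta_0,\dots,\Theta_m$ independent and uniform on $[0,1]$. A symmetric smoothing multiplies both $f$ and $\tilde f$ by the same scalar, $\mathbb E\chi_{[m]}(Z)$. Every coordinatewise rule therefore returns the same $W$ for both.

**That metric fails on one of them.** Let $D$ consist of the $m/2$ lightest coordinates of $A\cup A'\cup H$. Lemma 2 applies with $s=5m/2$. If $D$ meets $H$, the sum in that lemma is at least $1/2$. Otherwise $D$ contains at least $m/4$ coordinates of $A$ or of $A'$. The sum is then at least $1/8$ for $f$ or for $\tilde f$, respectively. Thus
$$\max\{R(f,W),R(\tilde f,W)\}\gtrsim1.$$

**A better metric exists.** For $f$, take $h_i=1/(Nm)$ on $A\cup H$ and $h_i=1$ elsewhere. Then
$$\beta(h)\le\frac1{2m^2}+\frac1{2m},\qquad V(h)=\frac{(Nm)^{2m-1}}n\le\frac{(2m)^{2m}n^{4/5}}{mn}\le\frac1m.$$
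So $R^*(f)=R^*(\tilde f)\lesssim1/m$, and the ratio is $\gtrsim m\asymp\kappa_1$. $\square$

### 5.2 Lower bounds in Theorem 2

**Part (a).** Let $N=\lceil n^{1/d}\rceil$ and $M=nd$. For $j\in[d]$, put
$$f_j(x)=\cos(2\pi Nx_j)+\frac1M\sum_{i\ne j}\cos(2\pi MNx_i).$$
Each $f_j$ lies in $\mathcal F$. The entries of $\nabla f_j(X)$ are independent copies of $-2\pi N\sin2\pi\Theta$, whatever $j$ is, so the rule returns a single $W$.

Let $j$ be a lightest coordinate. Lemma 2 with $D=\{j\}$ and $s=d$ gives $R(f_j,W)\gtrsim1$. On the other hand, taking $h_j=(nN^4)^{-1/5}$ and all other entries equal to 1 gives
$$G(h)\le N^4h_j^4+\frac d{M^2}+\frac1{nh_j}\lesssim\Big(\frac Nn\Big)^{4/5}\lesssim n^{-4(d-1)/(5d)}.\qquad\square$$

**Part (b).** Let $N=\lceil\sqrt n\rceil$ and $\alpha=n^{-1/5}$. Fix a smooth $\psi_0$ supported in $(-\frac12,\frac12)$ with $\|\psi_0\|_2=1$, and let $\psi(u)=\alpha^{-1/2}\psi_0(u/\alpha)$ on $[-\frac12,\frac12]$. Then $\|\psi\|_2=1$, $\|\psi\|_1^2\le\alpha$ and $\|\psi''\|_2^2\lesssim\alpha^{-4}$. Put
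$$f(x)=\psi(x_3)\cos(2\pi Nx_1)+\|\psi\|_1\cos(2\pi Nx_2),$$
and obtain $\tilde f$ by exchanging $x_1$ and $x_2$. Both lie in $\mathcal F$.

At every step, $f$ has the same mean absolute difference along coordinates 1 and 2. The rule therefore returns the same $W$ for $f$ and $\tilde f$. By symmetry assume $W_1\le W_2$. Lemma 2 with $D=\{1\}$ and $s=2$ gives $R(f,W)\gtrsim1$.

Take $h_1=\alpha^{1/4}/N$, $h_3=\alpha^{5/4}$, and all other entries equal to 1. Using $\phi(a+b)\le2a^2+2b^2$,
$$G(h)\lesssim N^4h_1^4+h_3^4\|\psi''\|_2^2+\|\psi\|_1^2+\frac N{n\alpha^{3/2}}\lesssim\alpha.$$
The ratio is therefore $\gtrsim n^{1/5}$. $\square$

### 5.3 Lower bound in Theorem 3

We may assume $\kappa_r\ge25$. Let $\lambda$ be the largest even integer not exceeding $(\kappa_r-1)/3$, and let $m=\lambda r^2$. Then $\lambda\ge8$, $\lambda\asymp\kappa_r$, $2m\le d$ and $\lambda^{3m}\le n$. The following construction spreads out the square nodes used in [15].

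**Lemma 5.** *There is a real function $\nu$ on the subsets of $[m]$ such that:*

*(i) $\nu(\{i\})=1/m$ for every $i$, and $\sum_{|T|\ge2}|\nu(T)|\le7/\lambda$;*

*(ii) $\sum_T\nu(T)\Psi(T\cap I)=0$ for every function $\Psi$ and every $I\subset[m]$ with $|I|\le r$.*

*Proof.* For each of the $r+2$ nodes $x\in\{0,1,\lambda,4\lambda,\dots,r^2\lambda\}$, let $c_x=1/\prod_{y\ne x}(x-y)$, where $y$ ranges over the nodes. By Lagrange interpolation, $\sum_xc_xp(x)=0$ for every polynomial $p$ of degree at most $r$. Set
$$\nu(T)=\frac{c_{|T|}}{c_1\binom m{|T|}}$$
if $|T|$ is a node, and $\nu(T)=0$ otherwise.

A function of $T\cap I$ is a linear combination of the indicators $\mathbf 1\{I'\subset T\}$ with $I'\subset I$. The average of such an indicator over $|T|=x$ is $\binom x{|I'|}/\binom m{|I'|}$, a polynomial in $x$ of degree at most $r$. This gives (ii).

For (i), we have $|c_1|^{-1}=\prod_{l=1}^r(\lambda l^2-1)\le\lambda^r(r!)^2$, and for $j\in[r]$,
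$$\prod_{l\in[r]\setminus\{j\}}|j^2-l^2|=\frac{(r-j)!\,(r+j)!}{2j^2}\ge\frac{(r!)^2}{2j^2}.$$
Hence
$$\Big|\frac{c_{\lambda j^2}}{c_1}\Big|\le\frac{2j^2\lambda^r}{\lambda j^2(\lambda j^2-1)\lambda^{r-1}}\le\frac4{\lambda j^2}.$$
Summing over $j$ gives at most $7/\lambda$. $\square$

Let $A=[m]$ and $A'=\{m+1,\dots,2m\}$, and write $T'=T+m$ for $T\subset A$. Let $\nu_\pm$ be the positive and negative parts of $\nu$. With $N=\lceil n^{2/(3m)}\rceil$, define
$$f=\sum_{\emptyset\ne T\subset A}\Big(\sqrt{\nu_+(T)}\,\chi_T+\sqrt{\nu_-(T)}\,\chi_{T'}\Big),$$
and obtain $\tilde f$ by exchanging the two blocks. Both have squared norm at most $(1+7/\lambda)/2\le1$.

**The variograms agree.** The variogram of $\chi_T$ is $1-\chi_T(z)$, and distinct frequencies contribute additively. Therefore
$$\gamma_f(z)-\gamma_{\tilde f}(z)=\sum_{T\subset A}\nu(T)\chi_{T'}(z)-\sum_{T\subset A}\nu(T)\chi_T(z).$$
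If $z$ has at most $r$ nonzero entries, both sums vanish by Lemma 5(ii). A rule of order $r$ returns the same $W$ for both functions.

**That metric fails on one of them.** Let $D$ consist of the $m/2$ lightest coordinates of $A\cup A'$. Lemma 2 applies with $s=3m/2$. If $|D\cap A|\ge m/4$, the singleton waves of $f$ contribute at least $1/8$ to the sum in that lemma. Otherwise those of $\tilde f$ do. One of the two risks is therefore $\gtrsim1$.

**A better metric exists.** For $f$, take $h_i=\lambda^{-1/4}/N$ on $A$ and $h_i=1$ elsewhere. The singleton waves contribute $1/(2\lambda)$ to $\beta(h)$, and all others contribute at most $7/(2\lambda)$. Since $2\le\lambda^{1/3}$ and $n^{1/3}\ge\lambda^m$,
$$V(h)\le2^m\lambda^{m/4}n^{-1/3}\le\lambda^{-5m/12}\le1/\lambda.$$
Thus $R^*(f)=R^*(\tilde f)\lesssim1/\lambda$, and the ratio is $\gtrsim\lambda\asymp\kappa_r$. $\square$

## 6 Final remarks

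In this model, the polynomial worst-case loss of gradient weights comes from the statistic they use. Treating coordinates separately costs only $\min\{d,\log n/\log\log n\}$. Theorem 2 is compatible with the empirical gains in [1], since its examples rely on faint fast ripples or narrow spikes.

We do not claim that rule (4) can be implemented from the passive sample alone. If $f$ and the noise are bounded by constants and labels can be requested at chosen points, it can be implemented directly. A squared second difference of three labels has mean $S_i(t)+6$. By Hoeffding's inequality, $O(\epsilon^{-2}\log(d\log n/\delta))$ triples per value then give the accuracy required in Theorem 1, with probability $1-\delta$.

Our results do not cover general designs or schemes that repeatedly probe a pilot fitted under an updated metric. For $r\ge2$, we also leave open whether the full law of $f$ on random $r$-dimensional coordinate slices permits a smaller ratio than the variogram.

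## Appendix

### A Properties of $\rho$-balls

A *ball* is a set $B=\{z\in Q:\sum_iW_iz_i^2\le s^2\}$ with $0<s\le\infty$. It is convex and invariant under sign changes of the coordinates. Note that $Q$ is itself a ball.

For any $E\subset Q$ of positive measure, with $Z$ uniform on $E$, write
$$f_E(x)=\mathbb Ef(x+Z),\qquad b(E)=\|f-f_E\|_2^2,\qquad\sigma_i(E)^2=\mathbb EZ_i^2.$$

We use two standard facts [16, Section 5]. A nonzero linear functional of a uniform point in a convex body has a log-concave density. A log-concave density on $\mathbb R$ with standard deviation $\varsigma$ is bounded by $1/\varsigma$. If such a density is even, it is maximal at 0, and Chebyshev's inequality shows that its value there is $\asymp1/\varsigma$.

**Lemma 6** (Bias and mass). *Every ball $B$ satisfies:*

*(i) $b(B)\asymp\beta(\sigma(B))$;*

*(ii) $\mu(B)\le\prod_i\min\{1,5\sigma_i(B)\}$;*

*(iii) $\sigma_l(B)\le\sigma_i(B)$ whenever $W_l\ge W_i$.*

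*Proof.* (i) For $\omega\ne0$, the variable $\xi_\omega=2\pi\omega\cdot Z$ is even and log-concave, with variance $\varsigma^2=4\pi^2\sum_i\sigma_i^2\omega_i^2$. Since
$$b(B)=\sum_{\omega\ne0}|\hat f(\omega)|^2(1-\mathbb E\cos\xi_\omega)^2,$$
it suffices to show $1-\mathbb E\cos\xi_\omega\asymp\min\{1,\varsigma^2\}$. The upper bound follows from $1-\cos u\le\min\{2,u^2/2\}$.

For the lower bound, an even unimodal law is a mixture of uniform laws on intervals $[-a,a]$. On each, the mean of $1-\cos u$ is $1-(\sin a)/a\gtrsim\min\{1,a^2\}$. Hence $1-\mathbb E\cos\xi_\omega\gtrsim\mathbb E\min\{1,\xi_\omega^2\}$. The density bound gives $\mathbb P(|\xi_\omega|\ge\varsigma/4)\ge1/2$, which proves the claim.

(ii) The differential entropy of $Z$ is $\log\mu(B)$, and is at most the sum of the entropies of the $Z_i$. Each of these is at most $0$, because its support has length at most 1. It is also at most the Gaussian value $\log(\sqrt{2\pi e}\,\sigma_i)$.

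(iii) Exchanging $z_i$ and $z_l$ maps $B\cap\{|z_l|>|z_i|\}$ into $B\cap\{|z_l|<|z_i|\}$. Thus $\int_B(z_i^2-z_l^2)\,dz\ge0$. $\square$

**Lemma 7** (Realizing given bandwidths). *For $h\in(0,1]^d$ and $W=W(h)$, there is a ball $B_0$ of mass $v_0\ge\prod_ih_i$ such that every ball $B$ satisfies*
$$\sigma_i(B)\lesssim h_i\max\{1,\mu(B)/v_0\}\qquad\text{for all }i.$$

*Proof.* Let $J=\{i:h_i\le1/4\}$. For $i\notin J$ we have $\sigma_i\le1/2\le2h_i$. If $J$ is empty, take $B_0=Q$. Otherwise let $B_0$ have squared radius $|J|/4$. It contains $\prod_i[-h_i/2,h_i/2]$, so $v_0\ge\prod_ih_i$.

First let $B$ have radius at most that of $B_0$, and put $y_i=Z_i/h_i$ for $i\in J$. Some $l\in J$ has $\mathbb Ey_l^2\le1/4$, which proves the claim for $l$. Fix another $i\in J$, and condition on all coordinates other than $i$ and $l$. Then $(y_i,y_l)$ is uniform on the intersection of a centered disc, of some radius $\varrho$, with a centered rectangle whose half-sides are at least 2.

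The conditional density of $y_l$ is even and concave on an interval $[-a,a]$ with $a\ge\min\{\varrho,2\}$. By concavity, its ratio to $a-|y_l|$ is nondecreasing in $|y_l|$. Its second moment is therefore at least that of the triangular density, $a^2/6$. Thus $\mathbb E\min\{\varrho,2\}^2\le3/2$, and
$$\mathbb P(|y_i|\le2)\ge\mathbb P(\varrho<2)\ge5/8.$$
The density of $y_i$ is at most $h_i/\sigma_i(B)$, so $\sigma_i(B)\le7h_i$.

For larger balls, let $a_i(B)$ be the $(d-1)$-volume of $B\cap\{z_i=0\}$. The density of $Z_i$ at 0 is $a_i(B)/\mu(B)$, so $\sigma_i(B)\asymp\mu(B)/a_i(B)$. Since $a_i(B)\ge a_i(B_0)$, we obtain $\sigma_i(B)\lesssim\sigma_i(B_0)\mu(B)/v_0$. $\square$

### B Proof of Lemma 1

Averaging $j$ labels at independent uniform points of $x+E$ has squared error, integrated over $x$, equal to

$$b(E)+\frac{\tau(E)}j,\qquad\tau(E)=1+\|f\|_2^2-\|f_E\|_2^2\in[1,2].\tag{7}$$

This is at most 6. Let $\Gamma(B)=b(B)+1/(n\mu(B))$.

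**Box kernel.** Let $B$ have mass $v$. The number $M$ of samples in $x+B$ is $\mathrm{Binomial}(n,v)$ for every $x$. Given $M=j\ge1$, formula (7) applies with $E=B$. Given $M=0$, it applies with $E=Q\setminus B$ and $j=n$. We have $\mathbb E[M^{-1};M\ge1]\le2/(nv)$ and $\mathbb P(M=0)\le1/(nv)$, so the risk is $\lesssim\Gamma(B)$.

If $v\ge1/(4n)$, then $\mathbb P(M\ge1)\ge1/5$. Cauchy–Schwarz gives $\mathbb E[M^{-1};M\ge1]\ge1/(25nv)$, so the risk is $\gtrsim\Gamma(B)$.

If $v<1/(4n)$, then $\mathbb P(M=0)\ge3/4$. For $g=f-\int f$ we have $vg_B+(1-v)g_{Q\setminus B}=0$, so $\|g_{Q\setminus B}\|_2\le\|g\|_2/3$. Hence $b(Q\setminus B)\ge\frac49b(Q)$, and the risk is $\gtrsim\Gamma(Q)$.

**Nearest neighbors.** Distance ties have probability zero. For $k<n$, let $x+B$ be the random ball reaching the $(k+1)$st neighbor of $x$. For $k=n$, let $B=Q$. The law of $B$ does not depend on $x$, and given $B$, the $k$ neighbors are distributed as independent uniform points of $x+B$. For $k<n$, the mass $\mu(B)$ is $\mathrm{Beta}(k+1,n-k)$. In all cases,
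$$\mathbb E\,\mu(B)^{-1}=\frac nk,\qquad\mathbb E\,\mu(B)^4\le\Big(\frac{k+4}n\Big)^4.$$
By (7), the risk is $\asymp\mathbb E\,b(B)+1/k=\mathbb E\,\Gamma(B)$.

**Part (a).** For both regressors we have shown $R(f,W)\gtrsim\inf_B\Gamma(B)$. Choose a ball within a factor 2 of this infimum, and set $h_i=\min\{1,5\sigma_i(B)\}$. Lemma 6 and (2) give $G(h)\lesssim\Gamma(B)$, together with the required ordering of the $h_i$.

**Part (b).** By Lemmas 6 and 7 and (2), every ball for $W(h)$ satisfies
$$b(B)\lesssim\max\{1,\mu(B)/v_0\}^4\,\beta(h),$$
and $1/(nv_0)\le V(h)$. For the box kernel, use $B_0$.

For $k$-NN, use $k=\lceil nv_0\rceil$. If $nv_0\ge1$, then $\mathbb E\,\mu(B)^4\le(6v_0)^4$, so the risk is $\lesssim\beta(h)+V(h)$. If $nv_0<1$, then $G(h)\ge1$, while the risk is at most 6. $\square$
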